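# Cooperative Repair in Distributed Storage when the Base Station Speaks First

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Arslan, Pourmandi and Haytaoglu, $t$ lost nodes are regenerated from $d$ helpers, from link-limited base stations, and by an exchange among the newcomers. We ask what changes if base stations that hold the file transmit first and the helpers overhear them at no cost. For $(n,k)$ MDS codes with $t\le k$, the least helper download is unchanged. At that download, however, each base station symbol replaces exactly one exchanged symbol, until no exchange is left. An explicit exact-repair code attains this point for rational link capacities, and so beats the published minimum storage cost for $t\ge2$. We prove the new cost optimal for $t=2$, for large link capacity, and for large $k$ with $d-k$, $t$ and the capacity fixed.

We then study the interleaved MDS codes of that paper over a prime field $GF(p)$, with $t<k<d$ fixed. If the helpers do not hear the base stations, every scheme, linear or not, exceeds the least helper download by a factor $1+\Omega(1/\log p)$. If they do hear them, $t=k-1$, and the link capacity exceeds an explicit threshold (zero for $k=2$), the factor drops to $1+p^{-\Omega(1)}$ for almost all Reed–Solomon codes. In that range, the order of transmission decides whether the prime needed for a given accuracy is exponentially or polynomially large.

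## I. Introduction

A cell that caches a file of size $F$ on $n$ mobile nodes must rebuild the content of the nodes that leave. With a maximum distance separable (MDS) code, each node stores $\alpha=F/k$ and any $k$ nodes recover the file. Under lazy repair, $t$ losses are handled together. Each newcomer downloads $\beta$ from each of $d$ helpers and $\beta'$ from each other newcomer [2], [3]. Exact-repair MDS codes that meet the cut-set bound for this process are known for all parameters [4], [5].

Arslan, Pourmandi and Haytaoglu [1], building on the backup node of [6], add layers of base stations (BSs). Layer $l$ sends $r_l\beta$ to each newcomer at a price $w_l\ge1$ per symbol. Put $r=\sum_l r_l$ and $\omega=\sum_l w_lr_l$. Their minimum storage (BS-MSCR) point has $\beta=\beta'=\beta^*$ and cost $\gamma_{\text{BS-MSCR}}$, where

$$\beta^*=\frac{\alpha}{d-k+t+r},\qquad \gamma_{\text{BS-MSCR}}=(d+\omega+t-1)\beta^*. \tag{1}$$

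They attain it for $d=k$ and unit link capacities by interleaving codewords of one scalar MDS code. They also note that their BS phase and exchange phase can be swapped. In either order, the helpers transmit without having heard the BSs.

In this paper we move the BS phase to the front and let the helpers overhear it, as they can on a cellular downlink. This has two effects. First, a symbol sent to one newcomer lets the helpers remove interference for another. This lowers the cost (1) by $\min(r,t-1)\beta^*$, and no scheme with $\beta=\beta^*$ saves more. Second, for interleaved codes over prime fields, the BS message lets the helpers avoid carries. The resulting gain appears even with a single failure, and the newcomers cannot reproduce it by any later processing of their downloads.

Overhearing has been studied in broadcast repair, where newcomers hear the helpers [7]. Its value for encoders is known from the cooperation facilitator of multiple access channels [8]. Following a question of Guruswami and Wootters [9], Con and Tamo [10] repaired most two-dimensional Reed–Solomon codes over $GF(p)$ within $O(1)$ bits per helper of the cut-set bound. They also proved an additive lower bound for a single codeword. Li [11] showed that Reed–Solomon repair exactly at the cut-set bound can be linearized over the prime field. Our lower bound is quantitative and survives both interleaving and BS assistance, and our scheme goes below it. We know of no earlier separation between the two orders of repair.

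Section II gives an example and the model. Section III determines the new operating point, and Section IV constructs codes for it. Section V treats interleaved codes, and Section VI concludes.

## II. Motivation and System Model

### A. Motivating Example

Take the second scenario of [1]: $n=4$, $k=d=t=2$, a file of 4 MB, and one BS with $r=1$ and $w_1=1.3$. Cut the file into six packets of $2/3$ MB over $GF(3)$ and store them as follows.

| Node 1 | Node 2 | Node 3 | Node 4 |
|---|---|---|---|
| $A_1$ | $B_1$ | $A_1+B_3$ | $A_2+B_3$ |
| $A_2$ | $B_2$ | $B_1+A_3$ | $B_2+A_3$ |
| $A_3$ | $B_3$ | $A_2+B_2$ | $A_1+2B_1$ |

Any two nodes determine the file. Suppose nodes 1 and 2 leave. The BS sends $A_3$ to the first newcomer and $B_3$ to the second. Having heard both packets, node 3 can send $A_1$ and $B_1$, and node 4 can send $A_2$ and $B_2$. No exchange is needed.

The cost per newcomer is $\frac23(2+1.3)=2.2$, whereas the optimum in [1] is $\frac23(3+1.3)\approx2.867$. There is no conflict with [1], whose flow graph has no edge from a BS to a helper. Section IV gives codes that work for every failure pattern.

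### B. System Model

Throughout, $1\le t\le k\le d\le n-t$. The file is uniformly distributed, and node $j$ stores $W_j$ under an MDS code. The size of a message is the base-2 logarithm of the number of values it can take. All BSs hold the file, so we treat them as one sender.

A scheme must repair every set $\mathcal T$ of $t$ nodes from every disjoint set $\mathcal H$ of $d$ helpers. It uses three kinds of messages:

1. The BSs send newcomer $i$ a function $Y_i$ of the file, of size at most $r\beta$. Write $Y=(Y_i)_{i\in\mathcal T}$.
2. Each helper sends each newcomer a message of size at most $\beta$.
3. Each newcomer sends each other newcomer a function of what it has received so far, of size at most $\beta'$.

Newcomer $i$ must then output $W_i$. All functions may be nonlinear and may depend on $\mathcal T$ and $\mathcal H$.

In a **helper-first** scheme, as in [1], the messages of helper $j$ depend only on $W_j$. In a **BS-first** scheme they may depend on $(W_j,Y)$. Our lower bounds remain valid if every newcomer also hears all of $Y$. Our constructions do not need this.

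### C. Optimization Problem

For given $r_l$, we minimize the cost per newcomer,

$$\gamma=(d+\omega)\beta+(t-1)\beta'. \tag{2}$$

As in [1], each BS symbol is paid for once, by its addressee. Note that $\omega\ge r$.

## III. The BS-First Minimum Storage Operating Point

**Theorem III.1.** *Every BS-first scheme has $\beta\ge\beta^*$. If $\beta=\beta^*$, then*

$$(t-1)\beta'\ge(t-1-r)^+\beta^*.$$

*For rational $r_l$, an explicit linear code over any field with at least $n(d-k+t)$ elements meets both bounds. Its cost is*

$$\gamma_{\text{first}}=\gamma_{\text{BS-MSCR}}-\min(r,t-1)\,\beta^*. \tag{3}$$

*This is the least cost of any BS-first scheme if $t\le2$, or $r\ge t-1$, or*

$$d+\omega\ge(t-1)(d-k+t-1)+tr. \tag{4}$$

*Proof.* Let $1\le u\le t$. Choose a set $\mathcal U$ of $u$ newcomers and a set $\mathcal A$ of $k-u$ helpers. The MDS property gives $H(W_{\mathcal U}\mid W_{\mathcal A})=u\alpha$.

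Given $W_{\mathcal A}$, reveal $Y$, the messages to $\mathcal U$ from the other $d-k+u$ helpers, and the messages to $\mathcal U$ from the other $t-u$ newcomers. These determine the messages sent by $\mathcal A$, then the messages exchanged inside $\mathcal U$, and finally $W_{\mathcal U}$. Hence

$$u\alpha\le tr\beta+u(d-k+u)\beta+u(t-u)\beta'. \tag{5}$$

The case $u=t$ gives $\beta\ge\beta^*$. For $t\ge2$, the case $u=t-1$ gives

$$(t-1)\beta'\ge(t-1)\alpha-\big[(t-1)(d-k+t-1)+tr\big]\beta. \tag{6}$$

At $\beta=\beta^*$, the right side equals $(t-1-r)\beta^*$. This proves the second bound. The code is given in Section IV.

If $r\ge t-1$, which includes $t=1$, then $\gamma\ge(d+\omega)\beta^*=\gamma_{\text{first}}$. Otherwise, substitute (6) into (2). Under (4), the resulting lower bound is nondecreasing in $\beta$, and at $\beta^*$ it equals $\gamma_{\text{first}}$. Finally, for $t=2$ and $r<1$, condition (4) reads $k-1+\omega\ge2r$, which holds because $k\ge2$ and $\omega\ge r$. ∎

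In effect, the first $t-1$ units of link capacity become cheaper by one per symbol. For $d=k=t$, $r=t-1$ and $w_l=1$, the saving is a fraction $(t-1)/(3t-2)$ of the cost (1). Condition (4) holds for all large $k$ when $d-k$, $t$ and $r$ are fixed.

## IV. An Explicit Construction for Exact BS-First Repair

We use the layered diagonal codes of Ye [5], which develop those of Ye and Barg [4]. The new step is to design the code for $d+t-1$ helpers and let the BSs stand in for the missing $t-1$. Sizes in this section are counted in field symbols.

Let $v\in\{0,t-1\}$ and $L=d-k+1+v$. Choose distinct field elements $\lambda_{j,u}$ for $1\le j\le n$ and $u\in\mathbb Z_L$. Node $j$ stores symbols $c_j(x,a)$, indexed by a layer $x\in\{1,\dots,L+t-1\}$ and a vector $a\in\mathbb Z_L^n$. They satisfy

$$\sum_{j=1}^n\lambda_{j,a_j}^{\,h}\,c_j(x,a)=0,\qquad 0\le h<n-k. \tag{7}$$

Each $(x,a)$ carries a scalar MDS codeword, so the code is MDS.

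Given $\mathcal T$, call layers $1,\dots,L-1$ *common*. Assign the other $t$ layers bijectively to the newcomers, giving layer $x_i$ to newcomer $i$. With $\mathbf e_i$ the $i$-th unit vector, define

$$s_j^i(a)=c_j(x_i,a)+\sum_{u=1}^{L-1}c_j(u,a+u\mathbf e_i).$$

Let $z_0,\dots,z_{L-1}$ be the $L$ summands of $s_i^i(a)$, in this order. Adding the corresponding $L$ instances of (7) gives

$$\sum_{u=0}^{L-1}\lambda_{i,a_i+u}^{\,h}z_u+\sum_{j\ne i}\lambda_{j,a_j}^{\,h}s_j^i(a)=0,\qquad 0\le h<n-k. \tag{8}$$

The $n-1+L$ locators in (8) are distinct. Thus $\big(z,(s_j^i(a))_{j\ne i}\big)$ lies in an MDS code of dimension $k-1+L=d+v$.

Newcomer $i$ can rebuild its node from two pieces of data:

- the vectors $z$ for all $a$, which give its common layers and layer $x_i$;
- the symbols $s_i^e(a)$ for all $a$ and all $e\in\mathcal T\setminus\{i\}$, which give layer $x_e$ once the common layers are subtracted.

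**The case $v=0$.** Newcomer $i$ downloads $s_j^i(a)$ from each helper and decodes the codeword in (8). It then sends $s_e^i(a)$ to each other newcomer $e$. This is ordinary cooperative repair.

**The case $v=t-1$.** The BSs send $s_e^i(a)$ to newcomer $e$, for every $a$ and every $i\in\mathcal T\setminus\{e\}$. This supplies the second piece of data.

For the first piece, fix $i$ and $a$. The solutions of (8) with $z=0$ form an MDS code of dimension $k-1\ge t-1$. By a fixed linear rule, the helpers can therefore all choose the same such solution $\pi$ with

$$\pi_e=s_e^i(a)\quad\text{for all } e\in\mathcal T\setminus\{i\}.$$

They know these values because they overheard them. Helper $j$ sends $s_j^i(a)-\pi_j$.

The difference of the two codewords has the original $z$ and vanishes on $\mathcal T\setminus\{i\}$. Newcomer $i$ thus knows $d+t-1$ of its coordinates and recovers $z$.

In both cases $\beta=L^n$, $\alpha=(d-k+t+v)\beta$, and the BS download is $v\beta$. We have $\beta'=\beta$ in the first case, and there is no exchange in the second.

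If $r<t-1$, store copies of both codes, with the second accounting for a fraction $r/(t-1)$ of $\beta$. If $r\ge t-1$, store copies of the second code together with $(r-t+1)\beta$ scalar MDS codewords, whose lost symbols the BSs send directly. With rational $r_l$, enough copies make all counts integers. In each case $\beta=\beta^*$ and $(t-1)\beta'=(t-1-r)^+\beta^*$. This completes the proof of Theorem III.1.

## V. Interleaved Codes and the Order of the Phases

We now fix the code to be of the form used in [1]. Node $j$ stores column $j$ of $\mathbf{MG}$, where $\mathbf G$ is a $k\times n$ MDS generator matrix and the file $\mathbf M$ has $N$ rows, called *stripes*. We work over a prime field $GF(p)$, so $\alpha=N\log p$. The restriction matters, since over suitable extension fields Reed–Solomon codes meet the cut-set bound [12].

For a linear scheme, the order is irrelevant once the newcomers pool their downloads: they can add the helpers' functions of $Y$ themselves. In particular, the gain of Section IV is also available when the newcomers overhear $Y$. The gain in this section is not.

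### A. Helper-First Repair

**Theorem V.1.** *Let $t<k<d$. For every prime $p$, every MDS matrix $\mathbf G$ over $GF(p)$ and every $N$, each helper-first scheme satisfies*

$$\beta\ge\frac{\alpha}{d-k+t+r-\delta},\qquad \delta=\frac1{18(t+1)\log p}. \tag{9}$$

*This holds even if the newcomers pool all their downloads for free.*

The idea is that nearly optimal helper functions must be nearly additive. Over a prime field, nearly additive functions also nearly respect scalar multiplication, and this makes one helper redundant. The next proposition is in the spirit of the entropic Ruzsa calculus [13], and its logarithmic bound adapts Bukh's idea for sums of dilates [14].

For functions $f,g$ on $GF(p)^N$ and independent uniform $X,R$, define

$$\Delta(f,g)=H\big(g(X+R)\mid f(X),R\big).$$

For a nonzero scalar $h$, write $f_{[h]}(x)=f(hx)$.

**Proposition V.1.**

*(a) $\Delta(f,g')\le\Delta(f,g)+\Delta(g,g')$, and $\Delta(f_{[h]},g_{[h]})=\Delta(f,g)$.*

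*(b) If $X_1,\dots,X_m$ are independent and uniform, with $m\ge2$, then*

$$H\big(g(X_1+\dots+X_m)\mid f_1(X_1),\dots,f_m(X_m)\big)\le\sum_j\Delta(f_j,g).$$

*(c) $\Delta(f,f_{[h]})\le(1+7\log p)\,\Delta(f,f)$.*

*Proof.* (a) Write $R=R_1+R_2$ with $R_1,R_2$ independent and uniform. Since $R_1$ is independent of $(X,R)$,

$$\begin{aligned}\Delta(f,g')&=H\big(g'(X+R_1+R_2)\mid f(X),R_1,R_2\big)\\&\le H\big(g(X+R_1)\mid f(X),R_1\big)+H\big(g'(X+R_1+R_2)\mid g(X+R_1),R_2\big).\end{aligned}$$

The last two terms are $\Delta(f,g)$ and $\Delta(g,g')$. The second claim follows because $hX$ and $hR$ are independent and uniform.

(b) Put $V=g(\sum_jX_j)$ and $\Phi=(f_j(X_j))_j$. The $X_j$ remain independent given $\Phi$. Therefore

$$H(V\mid\Phi)=\sum_jI(V;X_j\mid\Phi,X_{<j})\le\sum_jI(V;X_j\mid\Phi,X_{\ne j})=\sum_jH\big(V\mid f_j(X_j),X_{\ne j}\big).$$

The $j$-th term is $\Delta(f_j,g)$, because $\sum_{l\ne j}X_l$ is uniform.

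(c) Put $\phi(h)=\Delta(f,f_{[h]})=H(f(hX+R)\mid f(X),R)$. Part (a) gives $\phi(hh')\le\phi(h)+\phi(h')$.

Let $X,R_1,R_2$ be independent and uniform. Then $X_1=hX+R_1$ and $X_2=X+R_2$ are independent and uniform. For $h\ne0,-1$, part (b) gives

$$\begin{aligned}\phi(h+1)&=H\big(f(X_1+X_2)\mid f(X),R_1,R_2\big)\\&\le\phi(h)+\phi(1)+H\big(f(X_1+X_2)\mid f(X_1),f(X_2)\big)\le\phi(h)+3\phi(1).\end{aligned}$$

Hence adding one to $h$ costs at most $3\phi(1)$, and doubling $h$ costs at most $\phi(2)\le4\phi(1)$. Regard $h$ as an integer in $[1,p-1]$. Each binary digit after the first adds at most $7\phi(1)$. ∎

*Proof of Theorem V.1.* Let $S_j=f_j(W_j)$ collect the $t$ messages of helper $j$, so that $H(S_j)\le B:=t\beta$. Since $(S_{\mathcal H},Y)$ determines $W_{\mathcal T}$,

$$t\alpha\le tr\beta+I(W_{\mathcal T};S_{\mathcal H}).$$

It suffices to prove $I(W_{\mathcal T};S_{\mathcal H})\le(d-k+t-\delta)B$.

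Condition on the contents of $k-t-1$ helpers. They are independent of $W_{\mathcal T}$, so on average this cannot decrease the mutual information. For each value of these contents, the other nodes hold a translate of an interleaved MDS code of dimension $t+1$. We absorb the translation into the functions $f_j$.

There remain $d-k+t+1\ge t+2$ helpers. Label $t+2$ of them $0,\dots,t+1$, and put $S=(S_0,\dots,S_{t+1})$. The others contribute at most $(d-k-1)B$. It is therefore enough to show

$$\eta:=(t+1)B-I(W_{\mathcal T};S)\ \ge\ \delta B.$$

By the MDS property, each $W_j$ is a nonzero multiple of $W_0$ plus a linear function of $W_{\mathcal T}$. Rescale the helpers so that these multiples are all one. For $j\ne l$, the difference $W_j-W_l$ is then a uniform function of $W_{\mathcal T}$, and $W_l$ is independent of $W_{\mathcal T}$. Thus

$$H(S\mid W_{\mathcal T})\ge H(S_l)+H(S_j\mid S_l,W_{\mathcal T})=H(S_l)+\Delta(f_l,f_j).$$

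Since $H(S)\le H(S_l)+(t+1)B$, we obtain $\Delta(f_l,f_j)\le\eta$.

Part (a) of the proposition now gives $\Delta(f_0,f_0)\le2\eta$. Parts (a) and (c) give, for $j\ge1$ and $h\ne0$,

$$\Delta\big(f_j,(f_0)_{[h]}\big)\le(3+14\log p)\,\eta.$$

The variables $W_1,\dots,W_{t+1}$ are independent and uniform, and $W_0=\sum_{j\ge1}h_jW_j$ with all $h_j\ne0$. Apply part (b) to $X_j=h_jW_j$, using the scale invariance in part (a). This yields

$$H(S_0\mid S_1,\dots,S_{t+1})\le(t+1)(3+14\log p)\,\eta.$$

Finally, $H(S\mid W_{\mathcal T})\ge H(S_1)$, so

$$(t+1)B-\eta=I(W_{\mathcal T};S)\le H(S)-H(S_1)\le tB+(t+1)(3+14\log p)\,\eta.$$

Hence $B\le18(t+1)(\log p)\,\eta$, as required. ∎

For $k=2$, the order $1/\log p$ cannot be improved. To see this, use the scheme of [10] on some stripes and let the BSs send the lost symbols of the others.

### B. BS-First Repair

**Theorem V.2.** *Fix $n,k,d$ and $r$ with $2\le k<d\le n-t$, where*

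$$t=k-1,\qquad r>(k-2)(d-1).$$

*There is $c>0$ such that the following holds for all large primes $p$ and all but a fraction $O(p^{-c})$ of the choices of $n$ distinct evaluation points in $GF(p)$. The interleaved Reed–Solomon code, with a suitable $N=O(p)$, has a BS-first scheme with no exchange phase and*

$$\beta\le\big(1+O(p^{-c})\big)\beta^*.$$

*The constants depend only on $n,k,d,r$.*

As in [10], the helpers send leading digits. Here the BSs first announce the digits just below them. The newcomer needs those digits anyway, and the helpers use them to prevent carries.

*Proof.* Put

$$\ell=d-1=d-k+t,\qquad \nu=\frac t{\ell+r},\qquad \theta=\frac13\Big(\frac1\ell-\nu\Big).$$

The hypothesis on $r$ says exactly that $\theta>0$. For a constant $C$ chosen below, set

$$K=\lceil p^\theta\rceil,\qquad Q=p^{\nu+2\theta},\qquad m=\big\lceil p^\nu(1+Cp^{-\theta}\log p)\big\rceil.$$

For large $p$ we have $m\le2p^\nu$. Use $t$ classes of $N_0=K-1$ stripes, one class for each newcomer.

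*Reduction to two unknowns.* On the class of newcomer $i$, the BSs send every other newcomer its lost symbols in full. Fix a reference helper, labelled $0$. Consider one stripe of this class, and let $X$ and $Z$ be the symbols of nodes $0$ and $i$.

Let $a_j$ be the evaluation points, and let $P_e$ be the Lagrange basis polynomials for the $k$ nodes in $\mathcal T\cup\{0\}$. Helper $j$ subtracts the contributions of $\mathcal T\setminus\{i\}$, which it has overheard, and divides by $P_0(a_j)$. It then holds

$$X+g_jZ,\qquad g_j=\frac{P_i(a_j)}{P_0(a_j)}=\kappa\,\frac{a_j-a_0}{a_j-a_i}.$$

Here $\kappa\ne0$ depends only on the points of $\mathcal T\cup\{0\}$. Write $g=(g_j)_{j\in\mathcal H\setminus\{0\}}$, a nonzero vector in $GF(p)^\ell$.

*Choice of evaluation points.* Call $g$ *good* if no nonzero $\xi\in\mathbb Z^\ell$ with $\|\xi\|_\infty\le Q$ satisfies $\xi\cdot g\equiv0\pmod p$. Since $Q<p$, a uniform $g$ fails to be good with probability at most $(2Q+1)^\ell/p=O(p^{-\ell\theta})$.

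The map $a_j\mapsto g_j$ is injective. So for random distinct evaluation points, given those of $\mathcal T\cup\{0\}$, the vector $g$ is uniform on a set of at least $p^\ell/2$ vectors when $p$ is large. By a union bound over $\mathcal T,\mathcal H$ and $i$, all the vectors $g$ are good except with probability $O(p^{-\ell\theta})$. Assume this from now on.

The lattice $\Lambda=\mathbb Z^\ell+\mathbb Zg/p$ has covolume $1/p$. Its dual is $\{\xi\in\mathbb Z^\ell:\xi\cdot g\equiv0\pmod p\}$. Banaszczyk's transference theorem [15] implies that the covering radius of a full-rank lattice in $\mathbb R^\ell$, times the length of its shortest nonzero dual vector, is at most $\ell$. Hence $\Lambda$ has covering radius at most $\ell/Q$.

The Voronoi cells of $\Lambda$ have volume $1/p$ and lie within distance $\ell/Q$ of their centres. Consequently, a cube of side $1/(mK)$ contains at most

$$J=p\Big(\frac1{mK}+\frac{2\ell}Q\Big)^\ell \tag{10}$$

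points of $\Lambda$.

*The BS message.* For $y\in\{0,\dots,p-1\}$, put $\langle y\rangle=\lfloor mKy/p\rfloor$. For field elements $y,y'$,

$$\langle y+y'\rangle\equiv\langle y\rangle+\langle y'\rangle+\epsilon\pmod{mK},\qquad\epsilon\in\{0,1\}. \tag{11}$$

Write $\langle g_jZ\rangle=Ke_j+v_j$, with $0\le e_j<m$ and $0\le v_j<K$. In particular, $e_0=v_0=0$. By (10), at most $J$ values of $Z$ share a given pair of vectors $(e,v)$. For each stripe of its class, newcomer $i$ is sent $v$ and the rank of $Z$ among these values.

It is also sent a single shift $\tau\in\{0,\dots,K-1\}$, chosen so that in every stripe of the class

$$\langle X\rangle+\tau\not\equiv K-1\pmod K. \tag{12}$$

Such a shift exists because each of the $K-1$ stripes excludes only one value.

*The helper messages.* Having overheard $v_j$ and $\tau$, helper $j$ sends

$$S_j=\Big\lfloor\frac{\big(\langle X+g_jZ\rangle-v_j+\tau\big)\bmod mK}{K}\Big\rfloor\in\{0,\dots,m-1\}.$$

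By (11), the numerator is congruent modulo $mK$ to $\langle X\rangle+\tau+\epsilon_j+Ke_j$, with $\epsilon_j\in\{0,1\}$. By (12), adding $\epsilon_j$ causes no carry. Therefore

$$S_j-S_0\equiv e_j\pmod m.$$

The newcomer thus learns $e$. Together with $v$ and the rank, this determines $Z$.

*Accounting.* We have

$$\alpha=tN_0\log p,\qquad\beta=N_0\log m,\qquad\beta^*=N_0\nu\log p.$$

The BS message to each newcomer has size at most

$$\begin{aligned}(t-1)N_0\log p+N_0\log(K^\ell J)+\log K&=\alpha-\ell\beta+N_0\ell\log\Big(1+\frac{2\ell mK}Q\Big)+\log K\\&\le\alpha-\ell\beta+C_0N_0p^{-\theta}\log p.\end{aligned}$$

Here $C_0$ does not depend on $C$, because $m\le2p^\nu$.

Since $\alpha=(\ell+r)\beta^*$, this size is at most $r\beta$ as soon as

$$(\ell+r)\log(m/p^\nu)\ge C_0p^{-\theta}\log p.$$

That holds for a large enough constant $C$. Finally,

$$\frac\beta{\beta^*}=\frac{\log m}{\nu\log p}=1+O(p^{-\theta}+p^{-\nu}),$$

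so we may take $c=\min(\theta,\nu)$. ∎

Rounding messages to whole bits, or dividing $Y_i$ among the layers, costs a vanishing amount per stripe when the scheme is repeated.

Now fix parameters as in Theorem V.2 and ask for $\beta\le(1+\varepsilon)\beta^*$. A helper-first scheme needs $p\ge2^{\Omega(1/\varepsilon)}$ by Theorem V.1, for any $\mathbf G$ and any number of stripes. A BS-first scheme needs only $p=\varepsilon^{-O(1)}$. For $k=2$, this separation holds for a single failure and every $r>0$.

## VI. Conclusions and Future Work

The BS-MSCR point of [1] depends on the helpers not hearing the base stations. With free overhearing and $t\le k$, the exchange phase shrinks by the amount downloaded from the BSs, and this is best possible at the least helper download. For interleaved codes over prime fields with $t=k-1$ and sufficient link capacity, speaking first also gives a gain that no processing at the newcomers can match.

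Several cases remain open. When $t\ge3$, $r<t-1$ and (4) fails, we have not excluded a cheaper scheme with $\beta>\beta^*$. We do not know whether the separation of Section V persists for $t\le k-2$, or below the link threshold of Theorem V.2. The codes of Section IV have node size exponential in $n$, and we have not treated operating points above minimum storage.

## References

[1] S. S. Arslan, M. Pourmandi and E. Haytaoglu, "Cooperative network coding for distributed storage using base stations with link constraints," arXiv:2105.02146, 2021.

[2] A. Kermarrec, N. Le Scouarnec and G. Straub, "Repairing multiple failures with coordinated and adaptive regenerating codes," in *Proc. NetCod*, 2011.

[3] K. W. Shum and Y. Hu, "Cooperative regenerating codes," *IEEE Trans. Inf. Theory*, vol. 59, no. 11, 2013.

[4] M. Ye and A. Barg, "Cooperative repair: Constructions of optimal MDS codes for all admissible parameters," arXiv:1801.09665, 2018.

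[5] M. Ye, "New constructions of cooperative MSR codes: Reducing node size to $\exp(O(n))$," arXiv:1911.12525, 2019.

[6] G. Calis and O. O. Koyluoglu, "On the maintenance of distributed storage systems with backup node for repair," in *Proc. ISITA*, 2016.

[7] P. Hu, C. W. Sung and T. H. Chan, "Broadcast repair for wireless distributed storage systems," in *Proc. ICICS*, 2015.

[8] P. Noorzad, M. Effros and M. Langberg, "The unbounded benefit of encoder cooperation for the $k$-user MAC," *IEEE Trans. Inf. Theory*, vol. 64, no. 5, 2018.

[9] V. Guruswami and M. Wootters, "Repairing Reed–Solomon codes," arXiv:1509.04764, 2015.

[10] R. Con and I. Tamo, "Nonlinear repair of Reed–Solomon codes," arXiv:2104.01652, 2021.

[11] Y. Li, "Minimum extension degrees for Reed–Solomon codes: Exact values and a quadratic transition," arXiv:2610.34377, 2026.

[12] I. Tamo, M. Ye and A. Barg, "The repair problem for Reed–Solomon codes: Optimal repair of single and multiple erasures, asymptotically optimal node size," arXiv:1805.01883, 2018.

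[13] T. Tao, "Sumset and inverse sumset theory for Shannon entropy," *Combin. Probab. Comput.*, vol. 19, 2010.

[14] B. Bukh, "Sums of dilates," *Combin. Probab. Comput.*, vol. 17, 2008.

[15] W. Banaszczyk, "New bounds in some transference theorems in the geometry of numbers," *Math. Ann.*, vol. 296, pp. 625–635, 1993.
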